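# Projectivity and power laws in sparse random simple graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse random graph models are commonly built by shrinking the link probabilities as the number of nodes grows, and are therefore regarded as inconsistent across sample sizes. We determine when such a model nevertheless gives the unlabeled snapshots of one graph that grows by adding nodes. Take a Poisson($T$) number of nodes with i.i.d. types and link odds $T^{-\gamma}\kappa$, where $\kappa$ is an integrable kernel and $0<\gamma\le1$. We prove that all multiples of $\kappa$ can be grown if and only if $\kappa$ is equivalent to a kernel that is homogeneous of degree $-\gamma$ in a latent arrival time. For $\gamma<1$, growing a single multiple already forces homogeneity, even if a vanishing fraction of the links may be edited. Homogeneity forces a power law lower bound on the degree tail whenever $\kappa$ is at most a constant times the product of its marginals. When $\gamma=1$, a generalized random graph with positive finite-mean weights can be grown exactly when the weights have a density $f$ with $w^3f(w)$ nondecreasing. For Pareto weights, this means an exponent in $(2,3]$. Up to $o(T)$ edits, the same threshold governs uniform random graphs with a giant component and degree law proportional to $k^{-\tau}$, $\tau>2$.

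## 1 Introduction

A Bayesian model for network data assigns a distribution to graphs of every size. Since an observed network is often one stage of a growing system, we would like these distributions to be *projective*: the small graph should be part of the large one. Since the order in which the nodes arrived is rarely recorded, we would also like them to be *exchangeable*. If the small graph is required to be a uniform sample of the nodes of the large one, these two demands force the graph to be dense or empty (Aldous, 1981; Hoover, 1979; Orbanz & Roy, 2015).

The usual response is to give up projectivity and rescale the link probabilities with the number of nodes. This gives sparse graphon models, sparse stochastic blockmodels and the generalized random graphs of Britton et al. (2006). Lee et al. (2017) turned the last of these into a practical Bayesian model by choosing heavy-tailed weights, adding latent factors, and introducing a sparsity parameter. In their construction, the power law and the sparsity are separate modeling choices.

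The early nodes of a growing network, however, need not be a uniform sample of its later nodes. Coherence requires only that *some* growing graph has the prescribed distributions once its labels are forgotten. In this paper we study which sparse models meet this requirement.

Our main result is a representation theorem (Theorem 3.1). An integrable kernel gives a projective model at every overall level of density precisely when the odds can be written as $A_{i,j}U_iU_j$. Here $U_i$ is a fixed negative power of the arrival time of node $i$, and $A_{i,j}$ depends only on latent marks and on the ratio of the two arrival times. Thus power law weights multiplied by latent factors, the form that Lee et al. (2017) adopted for convenience, is the only possible form.

It follows that sparsity and heavy tails are linked. If the kernel is bounded by a constant times the product of its marginals, a projective family with about $T^{2-\gamma}$ links on $T$ nodes must have degree exponent $\tau\le1+2/\gamma$. Every $\tau\in(2,1+2/\gamma]$ occurs. At bounded average degree the limit is $\tau=3$, the exponent of linear preferential attachment, although we assume nothing about the mechanism of growth.

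## 2 Growing models for simple graphs

A *kernel* is a symmetric Borel function $\kappa\ge0$ on $\Omega^2$, where $(\Omega,\mu)$ is a standard Borel probability space, such that $0<\iint\kappa<\infty$. Two kernels are *equivalent* if the arrays $(\kappa(x_i,x_j))_{i<j}$, for i.i.d. types $x_i$, have the same law.

Fix a *sparsity exponent* $\gamma\in(0,1]$. For $T>0$, the graph $X_\kappa(T)$ has a Poisson($T$) number of nodes, with i.i.d. types $x_i\sim\mu$. Given the types, links are independent with odds
$$r_{i,j}=\frac{p_{i,j}}{1-p_{i,j}}=T^{-\gamma}\kappa(x_i,x_j).\tag{1}$$
The expected number of links is of order $T^{2-\gamma}$, so $\gamma=1$ gives bounded average degree. Equivalent kernels give the same model.

A *growing graph* is a family of finite random graphs $G(T)$, on one probability space, such that $G(S)$ is an induced subgraph of $G(T)$ whenever $S<T$. We impose no independence or Markov property. In particular, arrivals may depend on the links in any way.

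We call a family $(X(T))$ of random graphs

- *projective* if there is a growing graph such that, for every $T$, the isomorphism classes of $G(T)$ and $X(T)$ have the same law;
- *nearly projective* if there is a growing graph such that each $G(T)$ can be coupled with $X(T)$ to make them isomorphic after adding or deleting $o_{\mathbb P}(T^{2-\gamma})$ links and $o_{\mathbb P}(T)$ isolated nodes, as $T\to\infty$.

For the model (1), near projectivity is unaffected if we use exactly $\lfloor T\rfloor$ nodes, or link probabilities $\min\{1,r_{i,j}\}$. Either change amounts to negligibly many edits.

## 3 A representation of projective models

Let $(\mathcal Z,\zeta)$ be a standard Borel probability space of *marks*. Let $A\ge0$ be a Borel function with $A(z,z',r)=A(z',z,1/r)$, and define
$$K\big((z,s),(z',s')\big)=A(z,z',s/s')\,(ss')^{-\gamma/2},\qquad s,s'>0.\tag{2}$$
We call a kernel *$\gamma$-homogeneous* if it is equivalent to the restriction of such a $K$ to $\mathcal Z\times(0,1]$, with the product of $\zeta$ and Lebesgue measure.

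**Theorem 3.1.** *Let $\kappa$ be a kernel and let $0<\gamma\le1$. The following are equivalent:*

1. *$\kappa$ is $\gamma$-homogeneous.*
2. *$X_{c\kappa}$ is projective for every $c>0$.*
3. *$X_{c\kappa}$ is nearly projective for every $c>0$.*
4. *For every $t\in(0,1)$ there is a Borel $g:\Omega\to[0,1]$ with $\int g\,d\mu=t$ such that $\kappa$ on $(\Omega,g\mu/t)$ is equivalent to $t^{-\gamma}\kappa$ on $(\Omega,\mu)$.*

*If $\gamma<1$, they are also equivalent to near projectivity of the single model $X_\kappa$.*

All proofs are given in the supplementary material. The growing graph in statement 2 is explicit: nodes arrive at the times $s_i$ of a unit rate Poisson process, receive i.i.d. marks, and link with odds $cK$. The substance of the theorem is that no other growth mechanism produces any further kernel.

There is also a version with a fixed number of nodes. Let $X_n$ be the graph on the first $n$ arrivals, relabeled at random. Given the next arrival time $\Gamma\sim\mathrm{gamma}(n+1,1)$, the first $n$ arrivals are i.i.d. uniform on $(0,\Gamma)$, up to order. So $X_n$ is the exchangeable model with $n$ i.i.d. types and odds $\Gamma^{-\gamma}\kappa$. We obtain $X_n$ from $X_{n+1}$, up to isomorphism, by deleting one node drawn from the posterior distribution of the last arrival. This randomized rule makes no use of labels.

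### 3.1 Generalized random graphs

When the odds factorize, we can drop both the scaling assumption (1) and the need to vary $c$.

**Theorem 3.2.** *For each $T>T_0\ge0$, let $\Lambda_T$ be a measure of mass $T$ on $(0,\infty)$. Let $X(T)$ have odds $r_{i,j}=U_iU_j$, where the $U_i$ form a Poisson process with intensity $\Lambda_T$. Then $(X(T))_{T>T_0}$ is projective if and only if $\Lambda_S\le\Lambda_T$ whenever $T_0<S<T$.*

**Corollary 3.3.** *Let $W>0$ have finite mean, let $\mu$ be its law, let $\kappa(w,w')=ww'$, and let $0<\gamma\le1$. The following are equivalent:*

1. *$X_\kappa$ is projective.*
2. *$W$ has a density $f$ such that $w^{1+2/\gamma}f(w)$ is nondecreasing on $(0,\infty)$.*
3. *$W$ has the law of $V\xi^{-\gamma/2}$, where $\xi$ is uniform on $(0,1)$ and $V>0$ is independent of $\xi$.*
4. *$\kappa$ is $\gamma$-homogeneous.*

For example, take $\gamma=1$ and the Pareto density $(\tau-1)w^{-\tau}$ on $[1,\infty)$, with $\tau>2$. The model is projective exactly when $\tau\le3$. To grow it, let $V_i=1$ with probability $(\tau-1)/2$, and otherwise draw $V_i$ from the Pareto density. Then link nodes with odds $V_iV_j/\sqrt{s_is_j}$. When $\tau<3$, some late arrivals are hubs, so the order of arrival is not the order of the weights.

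### 3.2 Truncated BFRY weights

Lee et al. (2017) use Bertoin–Fujita–Roynette–Yor (BFRY) weights, truncated at a power of the number of nodes. Let $\alpha\in(0,1)$ and $0<\beta<1/\alpha$, and let the weights be i.i.d. with density proportional to
$$w^{-1-\alpha}(1-e^{-w})\,\mathbf 1\{0<w\le T^\beta\}.$$
Their odds are $W_iW_j/L$, where $L=\sum_iW_i$. We make two adjustments. We take a Poisson($T$) number of nodes, and we replace $L$ by its asymptotic equivalent
$$\ell_T=\frac{\alpha}{\Gamma(2-\alpha)}\,T^{1+\beta(1-\alpha)}.$$

**Corollary 3.4.** *With these adjustments, the model is projective on $T>T_0$ for some $T_0$ if and only if $\beta\ge1/(1+\alpha)$. For $\beta=1$ it is projective on all of $T>0$.*

Their default choice $\beta=1$ therefore describes a single growing network, once these adjustments are made.

## 4 Related work

One line of work obtains sparse projective models by changing the symmetry. It uses exchangeable random measures (Caron & Fox, 2017; Veitch & Roy, 2015; Borgs et al., 2018), exchangeable edges (Crane & Dempsey, 2018), or point processes in expanding regions (Spencer & Shalizi, 2023; van der Hoorn et al., 2025). We keep the rescaled node-exchangeable models and ask which of them can be grown.

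The closest work is by Krioukov & Ostilli (2013) and van der Hoorn et al. (2018). The former use Poisson processes to identify static and growing models whose link probabilities do not depend on the size of the graph. The sufficiency part of Theorem 3.2 and our gamma randomization follow this idea. The latter show that the Pareto model of Section 3.1 is projective when $\tau=3$, and suggest that a less trivial projection might make it exchangeable at the same time. Kartun-Giles et al. (2018) record both this question and the restriction to $\tau=3$ as obstacles. Corollary 3.3 gives the exact range of $\tau$, and the deletion rule above is a randomized projection of the kind sought. Lee et al. (2019) note the lack of practical projective models that combine sparsity, exponents above 2 and communities. Section 5 gives models with these properties that are projective in our sense.

Random graphs on the integers with homogeneous link probabilities go back at least to Durrett & Kesten (1990). Bollobás et al. (2007) treat examples such as $c/\sqrt{ij}$ and $c/\max\{i,j\}$ as kernel models, so the implication $1\Rightarrow2$ in Theorem 3.1 is essentially known. We are not aware of an earlier converse that allows arbitrary growth rules. Such a converse is in the spirit of Lamperti's (1962) theorem that scaling limits are self-similar. The equivalence of statements 2 and 3 in Corollary 3.3 is a form of the generalized unimodality of Olshen & Savage (1970).

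## 5 Latent factors and power laws

Consider types $(z,w)$ with independent coordinates, and an integrable kernel
$$\kappa\big((z,w),(z',w')\big)=\theta(z,z')\,ww'.\tag{3}$$
This covers degree-corrected blockmodels and latent feature models. If $w$ satisfies the conditions of Corollary 3.3, then $\kappa$ is $\gamma$-homogeneous, with marks $(z,V)$ and $A=\theta(z,z')VV'$. So latent factors can be added without losing projectivity.

Bounded latent factors cannot take the place of heavy tails, however. Write $d(x)=\int\kappa(x,y)\,\mu(dy)$, so that a node of type $x$ has expected degree asymptotic to $T^{1-\gamma}d(x)$.

**Theorem 5.1.** *Let $\kappa$ satisfy the equivalent conditions of Theorem 3.1. There is a constant $b>0$ such that the following hold for all large $k$:*

1. *$\mu^{\otimes2}\{\kappa>k\}\ge b\,k^{-2/\gamma}$.*
2. *If $\kappa(x,y)\le B\,d(x)d(y)$ almost everywhere for some $B<\infty$, then $\mu\{d>k\}\ge b\,k^{-2/\gamma}$.*

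Statement 1 excludes every bounded kernel. The hypothesis in statement 2 holds for (3) if $z$ takes finitely many values, or if $\theta$ is bounded above and away from zero. When $\gamma=1$, the limiting degree $D$ of a typical node is mixed Poisson with rate $d(x)$. Statement 2 then gives $\mathbb P\{D\ge k\}\ge\frac b2k^{-2}$.

Some hypothesis is needed in statement 2. The kernel $1/\max\{s,s'\}$ is $1$-homogeneous, and $d(s)=1+\log(1/s)$ has an exponential tail.

## 6 Graphs with bounded average degree

When $\gamma=1$, Theorem 3.1 concerns all multiples of a kernel at once. A single light-tailed model may still be nearly projective, because small components can be added one at a time. For compact operators this is the only exception. Let $Q$ be the integral operator with kernel $\kappa$.

**Theorem 6.1.** *Let $\gamma=1$, and suppose that $Q$ is compact on $L^2(\mu)$, as it is when $\iint\kappa^2<\infty$. Then $X_\kappa$ is nearly projective if and only if $\|Q\|\le1$.*

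The condition $\|Q\|>1$ is the condition for a giant component (Bollobás et al., 2007). So if the model (3) has bounded $\theta$ and a giant component, it can be nearly projective only when the weights have infinite variance.

The same phenomenon occurs without latent variables. Let $p$ be a law on $\{0,1,\dots\}$ with finite positive mean. Take graphical degree sequences of length $n\to\infty$ whose empirical laws and means converge to those of $p$. Let $X(T)$ be a uniform simple graph with the sequence of length $\lfloor T\rfloor$, and use $\gamma=1$ in the definition of near projectivity.

**Theorem 6.2.** *For these uniform graphs, the following hold:*

1. *If $0<\sum_kk(k-2)p_k<\infty$, then $X$ is not nearly projective.*
2. *If $k(k-1)(k-2)p_k$ is nondecreasing in $k$, then $X$ is nearly projective.*
3. *If $\sum_kk(k-2)p_k\le0$ and $p_1>0$, then $X$ is nearly projective.*

*In particular, if $p_k\propto k^{-\tau}$ for $k\ge1$, with $\tau>2$, then $X$ is nearly projective if and only if $\tau\le3$ or $\sum_kk(k-2)p_k\le0$.*

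The last alternative is the case without a giant component, which begins at $\tau\approx3.48$. The negative statements in this section remain true if the growing graph may also add links between old nodes.

## 7 Future work

We have not classified individual models at $\gamma=1$ completely. Exact projectivity of one model implies homogeneity for product kernels, by Corollary 3.3, but we do not know whether it does for all kernels. Near projectivity remains open for nonhomogeneous kernels whose operator is not compact, and for infinite variance degree laws outside Theorem 6.2. On the statistical side, the representation (2) makes arrival times latent variables. Inferring them would allow a model fitted to one snapshot to predict later ones.

---

# Supplementary material

## A Proofs

### A.1 The representation theorem

The cut distance between two kernels is the infimum, over couplings of their type spaces, of $\sup_{B,B'}|\iint_{B\times B'}(\kappa_1-\kappa_2)|$. We view a finite graph as a kernel on its node set, with the uniform measure. A kernel is *twin-free* if distinct types $x$ have distinct rows $\kappa(x,\cdot)$, modulo null sets. We use four published results.

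**(F1)** Kernels are equivalent if and only if their cut distance is zero. Every kernel is almost everywhere (a.e.) the pullback of a twin-free kernel along a measure-preserving map. If two kernels are equivalent and the second is twin-free, then the first is a.e. such a pullback of the second. If both are twin-free, the map is an isomorphism modulo null sets (Borgs et al., 2010; Janson, 2013, Section 8).

**(F2)** Let $\rho\to0$ and $\rho T\to\infty$. The graph with Poisson($T$) nodes and odds $\rho\kappa$, divided by $\rho$, converges in probability to $\kappa$ in cut distance (Borgs et al., 2019, Theorem 2.14). That theorem uses a fixed number of nodes, on which we may condition. It also uses probabilities $\min\{1,\rho\kappa\}$, which changes $o(\rho T^2)$ links in expectation, by dominated convergence.

**(F3)** Under a continuous open surjective homomorphism of locally compact groups, every continuous one-parameter subgroup of the image lifts to one of the domain (Montgomery & Zippin, 1955, Section 4.15).

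**(F4)** A continuous one-parameter group of nonsingular automorphisms of a standard probability space, each defined modulo null sets, is isomorphic to an everywhere defined Borel flow on a standard Borel space (Mackey, 1962).

A *timed kernel* $(\Omega,\mu,\kappa,s)$ carries in addition a Borel function $s:\Omega\to(0,\infty)$. Equivalence then refers to the joint law of $(s(x_i))_i$ and $(\kappa(x_i,x_j))_{i<j}$.

The assertions about pullbacks in (F1) extend to timed kernels. To see this, apply them to
$$\kappa^\#(x,y)=\iota\big(s(x)+s(y),\kappa(x,y)\big),$$
where $\iota:\mathbb R^2\to(0,1)$ is a Borel injection. The three pairwise sums of $s(x_1),s(x_2),s(x_3)$ determine these numbers, so $\kappa^\#$ encodes both $s$ and $\kappa$. Twins are now types with equal times and equal rows.

We first identify the limits of induced subgraphs.

**Lemma A.1.** *Suppose that $H_k/\rho_k\to\kappa$ in cut distance. Let $H_k'$ be an induced subgraph of $H_k$ on a fraction $t_k\to t>0$ of its nodes. Then, along a subsequence, $H_k'/\rho_k$ converges to $\kappa$ on $(\Omega,g\mu/t)$, for some $g:\Omega\to[0,1]$ with $\int g\,d\mu=t$.*

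*Proof.* Choose couplings of a uniform node of $H_k$ with a type $x\sim\mu$ under which the cut norms of the differences, $\epsilon_k$, tend to zero. Let $g_k(x)$ be the conditional probability, given $x$, that the node lies in $H_k'$. Conditioning the coupling on this event shows that $H_k'/\rho_k$ is within $\epsilon_k/t_k^2$ of $\kappa$ on $(\Omega,g_k\mu/t_k)$.

Pass to a subsequence along which $g_k\to g$ weak-$*$ in $L^\infty(\mu)$. Let $\kappa'$ be a step function on a finite partition, with $\|\kappa-\kappa'\|_1<\epsilon$. Replacing $\kappa$ by $\kappa'$ costs at most $\epsilon/t_k^2$ under $g_k\mu/t_k$, and at most $\epsilon/t^2$ under $g\mu/t$. The cut distance between the two versions of $\kappa'$ tends to zero, because the masses of the cells converge. Let $\epsilon\to0$. ∎

The functions $g$ in statement 4 of Theorem 3.1 need not be unique or increasing in $t$. The next lemma replaces them by one consistent system of arrival times.

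**Lemma A.2.** *Under statement 4 of Theorem 3.1, there is a timed kernel $Y=(Y,\nu,\kappa,s)$ whose kernel is equivalent to the given one, with $s$ uniform on $(0,1]$, such that*
$$\big(\{s\le t\},\ \nu/t,\ t^\gamma\kappa,\ s/t\big)\ \text{is equivalent to }Y\quad\text{for all }t\in(0,1].\tag{4}$$

*Proof.* Statement 4 passes to the twin-free quotient, on replacing $g$ by its conditional expectation. So assume that $\kappa$ is twin-free.

Fix $q\in(0,1)$ and take the function $g$ for $t=q$. By (F1), there is a measure-preserving map $\pi:(\Omega,g\mu/q)\to(\Omega,\mu)$ with $\kappa(x,y)=q^{-\gamma}\kappa(\pi x,\pi y)$ for $(g\mu)^{\otimes2}$-a.e. $(x,y)$.

Start a chain at $x_0\sim\mu$. From $x_j$ it moves to $x_{j+1}=\pi x_j$ with probability $g(x_j)$, and otherwise it stops. Let $J$ be the number of moves. By induction on $j$, we have the following:

- $\mathbb P\{J\ge j\}=q^j$.
- Given $J\ge j$, the pair $(x_j,J-j)$ has the law of $(x_0,J)$.
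- For two independent chains that both make $j$ moves, $\kappa(x_j,x_j')=q^{j\gamma}\kappa(x_0,x_0')$ almost surely.

Let $\nu_q$ be the law of $(x_0,q^J)$ on $\Omega\times[0,1]$, with $s$ the second coordinate. These facts say that $\nu_q\{s\le t\}=t$, and that (4) holds, whenever $t$ is a power of $q$.

Now take $q_k=\exp(-2^{-k})$, and give $\Omega$ a Polish topology. The measures $\nu_{q_k}$ all have first marginal $\mu$. Hence a subsequence converges weakly to some $\nu$ with first marginal $\mu$, under which $s$ is uniform. By Lusin's theorem, $\kappa$ agrees with a continuous function outside a set of arbitrarily small $\mu^{\otimes2}$-measure. The finite-dimensional laws of the sampled times and kernel values therefore converge as well.

Each $t=\exp(-j2^{-l})$ is a power of $q_k$ for all $k\ge l$. Since $\nu\{s=t\}=0$, property (4) passes to the limit for these $t$. They are dense in $(0,1]$, and the sampling laws of the left side of (4) are weakly continuous in $t$. So (4) holds for all $t$. ∎

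We next extend time to the whole half-line, so that rescaling becomes invertible.

**Lemma A.3.** *Let $Y$ be as in Lemma A.2. There is a $\sigma$-finite standard Borel measure space $(E,m)$, with a time function $s$ and a symmetric Borel function $K\ge0$, such that*
$$\big(\{s\le T\},\ m/T,\ T^\gamma K,\ s/T\big)\ \text{is equivalent to }Y\quad\text{for all }T>0.\tag{5}$$

*Proof.* We may take $Y$ to be twin-free as a timed kernel. Let $Y_k$ be a copy of $Y$ with measure $2^k\nu$, kernel $2^{-k\gamma}\kappa$ and time $2^ks$. By (4) at $t=1/2$ and (F1), there is a measure-preserving map to $Y_k$ from the part of $Y_{k+1}$ with time at most $2^k$. This map preserves time and kernel a.e.

For fixed $k$, the parts of $Y_j$ with time at most $2^k$, for $j\ge k$, thus form an inverse system of standard measure spaces of mass $2^k$. Let $E_k$ be its inverse limit, given by Kolmogorov's theorem. Time and kernel are well defined a.e. on $E_k$. Modulo null sets, $E_k$ is the part of $E_{k+1}$ with time at most $2^k$.

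Let $E$ be the increasing union of the $E_k$. For $T\le2^k$, statement (5) is (4) with $t=T/2^k$. ∎

Finally, we choose the rescaling maps coherently. This is what separates a type into a mark and an arrival time.

**Lemma A.4.** *In Lemma A.3 we may take $E=\mathcal Z\times(0,\infty)$, with $m=\zeta\otimes\mathrm{Leb}$, with $s$ the second coordinate, and with $K$ of the form (2).*

*Proof.* By (5), $P=e^{-s}m$ is a probability measure. Replace $(E,P,K,s)$ by its twin-free quotient, and put $m=e^sP$ there. This preserves (5).

*Step 1: similarities exist.* Call a nonsingular automorphism $\phi$ of $E$ a *similarity of ratio* $\lambda>0$ if
$$s\circ\phi=\lambda s,\qquad K\circ(\phi\times\phi)=\lambda^{-\gamma}K,\qquad m(\phi B)=\lambda m(B),\tag{6}$$
where the first two identities hold a.e. and the third holds for all Borel sets $B$.

The space $(E,\lambda m,\lambda^{-\gamma}K,\lambda s)$ also satisfies (5), because its rescaled window at $T$ is the original one at $T/\lambda$. Letting $T\to\infty$, the two spaces induce the same $\sigma$-finite measure on the times and kernel values of $n$ points, for every $n$. Weight this measure by the exponential of minus the sum of the times. We find that $(E,\lambda e^{-\lambda s}m,\lambda^{-\gamma}K,\lambda s)$ is equivalent to $(E,P,K,s)$. Both are twin-free, so (F1) gives an isomorphism from the first to the second. It satisfies (6).

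*Step 2: the similarities form a locally compact group.* The nonsingular automorphisms of $(E,P)$, modulo null sets, form a Polish group under the strong topology of their unitary operators on $L^2(P)$. If $\phi_n\to\phi$ in this group, then the Radon–Nikodym derivatives converge in measure. So do $s\circ\phi_n$ and $K\circ(\phi_n\times\phi_n)$. Hence the similarities form a closed subgroup $\mathcal G$, and the ratio is a continuous homomorphism from $\mathcal G$ to the multiplicative group $(0,\infty)$. It is surjective by Step 1, and so it is open, by the open mapping theorem for Polish groups.

The subgroup $\mathcal N$ of ratio one is the automorphism group of the bounded twin-free kernel $K^\#$. This group is compact (Vershik & Haböck, 2007). Indeed, the eigenfunctions of $K^\#$ with nonzero eigenvalues separate points modulo a null set, and each eigenspace is finite-dimensional. So $\mathcal N$ is identified with the closed subgroup of a product of orthogonal groups that preserves the joint law of these eigenfunctions.

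Since $\mathcal N$ is compact and $\mathcal G/\mathcal N$ is locally compact, $\mathcal G$ is locally compact.

*Step 3: coordinates.* By (F3), there is a continuous homomorphism $\lambda\mapsto\phi_\lambda\in\mathcal G$ such that $\phi_\lambda$ has ratio $\lambda$. By (F4), we may assume that it is a Borel flow defined everywhere.

By Fubini's theorem, for a.e. $x$ the function $\lambda\mapsto\lambda^{-1}s(\phi_\lambda x)$ equals $s(x)$ for a.e. $\lambda$. The set of $x$ for which this function is a.e. equal to some positive constant is Borel, invariant and conull. Restrict to this set, and redefine $s(x)$ as that constant. Likewise, redefine $K(x,y)$ as the a.e. constant value of $\lambda\mapsto\lambda^\gamma K(\phi_\lambda x,\phi_\lambda y)$ if there is one, and as zero otherwise. These changes affect only null sets, and the first two identities in (6) now hold everywhere.

Put $\mathcal Z=\{s=1\}$. The map $(z,u)\mapsto\phi_uz$ is a Borel bijection from $\mathcal Z\times(0,\infty)$ to $E$. In these coordinates $s=u$, and $\phi_\lambda$ multiplies $u$ by $\lambda$. Let $\zeta(B)=m(B\times(0,1])$, which is a probability measure. The third identity in (6) gives $m(B\times(0,u])=u\zeta(B)$, so $m=\zeta\otimes\mathrm{Leb}$. The second says that $(uu')^{\gamma/2}K$ depends only on $z$, $z'$ and $u/u'$. This is (2). ∎

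**Proof of Theorem 3.1.**

*$1\Rightarrow2$.* Take a Poisson process $(z_i,s_i)$ with intensity $\zeta\otimes\mathrm{Leb}$, and link its points independently with odds $cK$. Let $G(T)$ be induced by the points with $s_i\le T$. Their number is Poisson($T$), and their rescaled types $(z_i,s_i/T)$ are i.i.d. on $\mathcal Z\times(0,1]$. By (2), the odds are $cT^{-\gamma}$ times the value of $K$ at the rescaled types. So $G(T)$ has the law of $X_{c\kappa}(T)$ up to isomorphism.

*$2\Rightarrow3$.* This is immediate.

*$3\Rightarrow4$.* Fix $t\in(0,1)$. Put $c_k=1$ if $\gamma<1$, and $c_k=k$ if $\gamma=1$. Let $G_k$ be a growing graph that witnesses near projectivity of $X_{c_k\kappa}$. Choose $T_k\to\infty$ so fast that $\rho_k=c_kT_k^{-\gamma}\to0$, and that the edits at times $T_k$ and $tT_k$ involve $o_{\mathbb P}(T_k^{2-\gamma})$ links and $o_{\mathbb P}(T_k)$ nodes. Note that $\rho_kT_k\to\infty$.

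These edits do not change cut limits. The link edits have vanishing normalized $L^1$ norm. Adding a vanishing fraction of isolated nodes has no effect because $\kappa$ is integrable. Deleting them has no effect by Lemma A.1 with $t=1$. So (F2) gives
$$G_k(T_k)/\rho_k\to\kappa,\qquad G_k(tT_k)/\rho_k\to t^{-\gamma}\kappa$$
in probability, and the ratio of the numbers of nodes tends to $t$ in probability.

Select realizations along which all three limits hold. Lemma A.1 and (F1) then give statement 4. For $\gamma<1$ we used only $c=1$, which proves the last assertion of the theorem.

*$4\Rightarrow1$.* Apply Lemmas A.2–A.4, and take $T=1$ in (5). ∎

### A.2 Generalized random graphs and degree tails

**Proof of Theorem 3.2.** Suppose that $\Lambda_T$ is nondecreasing. It is continuous in total variation, because its mass is $T$. Hence there is a measure $M$ on $(0,\infty)\times[T_0,\infty)$ with $M(B\times[T_0,T])=\Lambda_T(B)$. Take a Poisson process $(U_i,s_i)$ with intensity $M$, link its points with odds $U_iU_j$, and let $G(T)$ be induced by $\{i:s_i\le T\}$. This is the required growing graph.

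For the converse, we compare the probabilities of containing a very large subgraph of prescribed density. Fix $S<T$ and $0<a'<a\le b<b'$. Put $I=[a,b]$, $I'=[a',b']$ and $h(r)=r/(1+r)$. Choose $\eta>0$ with
$$h(a'^2)+2\eta\le h(a^2),\qquad h(b^2)+2\eta\le h(b'^2).$$
Fix $\delta\in(0,1/4)$. Let $\mathcal H_n$ be the class of graphs on $n$ nodes in which every set of $\lceil\delta n\rceil$ nodes has link density in $[h(a^2)-\eta,\,h(b^2)+\eta]$.

By Hoeffding's inequality, there is $c_0=c_0(\delta,\eta)>0$ such that the following hold for large $n$, for any $n$ nodes with given factors $U_i$:

- If all the factors lie in $I$, the induced graph is in $\mathcal H_n$ with probability at least $1-2^{n+1}e^{-c_0n^2}\ge1/2$.
- If at least $\delta n$ factors are below $a'$, or at least $\delta n$ are above $b'$, it is in $\mathcal H_n$ with probability at most $e^{-c_0n^2}$.

The first bound shows that $X(S)$ has an induced subgraph in $\mathcal H_n$ with probability at least $\frac12e^{-S}\Lambda_S(I)^n/n!$. By projectivity, so does $X(T)$. The second bound controls the expected number of such subgraphs of $X(T)$. After multiplying by $n!$, we get
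$$\tfrac12e^{-S}\Lambda_S(I)^n\le T^ne^{-c_0n^2}+\sum_{j\le2\delta n}\binom nj\,T^j\,\Lambda_T(I')^{n-j}.$$
Take $n$th roots, and let $n\to\infty$ and then $\delta\to0$. This gives $\Lambda_S(I)\le\Lambda_T(I')$. Shrinking $I'$ to $I$ proves the inequality for compact intervals. It follows for open sets, and then for all Borel sets. ∎

**Proof of Corollary 3.3.**

*$1\Rightarrow2$.* Here $\Lambda_T$ is $T$ times the law of $T^{-\gamma/2}W$. Put $M(dw)=w^{2/\gamma}\mu(dw)$. Then
$$\int_Bu^{2/\gamma}\,\Lambda_T(du)=M(T^{\gamma/2}B).$$
By Theorem 3.2, $M(aB)$ is nondecreasing in $a$ for every Borel set $B$. In the coordinate $\log w$, the locally finite measure $M$ therefore has a nonnegative distributional derivative. So $M(dw)=F(w)\,dw/w$ with $F$ nondecreasing, and $f(w)=w^{-1-2/\gamma}F(w)$ is a density of $W$.

*$2\Rightarrow3$.* Let $F$ be the right-continuous version of $w^{1+2/\gamma}f(w)$. Integrability of $f$ forces $F(0+)=0$. Thus, for a.e. $w$,
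$$f(w)=\int w^{-1-2/\gamma}\,\mathbf 1\{w\ge v\}\,dF(v).$$
This is a mixture of the densities of $v\xi^{-\gamma/2}$, with mixing law $\frac\gamma2v^{-2/\gamma}dF(v)$.

*$3\Rightarrow4$.* Take $V$ as the mark and $A=VV'$.

*$4\Rightarrow1$.* This is part of Theorem 3.1. ∎

**Proof of Corollary 3.4.** Let $N(C)=\int_0^Cw^{-1-\alpha}(1-e^{-w})\,dw$. The factors $U_i=W_i/\sqrt{\ell_T}$ have intensity with density
$$\frac{T\,\ell_T^{-\alpha/2}}{N(T^\beta)}\;u^{-1-\alpha}\,\big(1-e^{-u\sqrt{\ell_T}}\big)\;\mathbf 1\{u\le T^\beta/\sqrt{\ell_T}\}.$$
The upper endpoint is proportional to $T^{(\beta(1+\alpha)-1)/2}$. If $\beta(1+\alpha)<1$, it decreases strictly, and Theorem 3.2 rules out projectivity.

Otherwise every factor after the first is nondecreasing in $T$. The derivative of the logarithm of the first factor with respect to $\log T$ is
$$1-\frac\alpha2\big(1+\beta(1-\alpha)\big)-\beta\,\frac{CN'(C)}{N(C)},\qquad C=T^\beta.$$
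The first two terms sum to more than $1/2$, since $\alpha\beta<1$. The last term tends to zero. So the derivative is positive for large $T$.

Since $(1-e^{-w})/w$ decreases, we also have $CN'(C)\le(1-\alpha)N(C)$ for all $C$. For $\beta=1$, the derivative is therefore at least $\alpha^2/2$ for every $T$. ∎

**Proof of Theorem 5.1.** Choose $r>0$ with $q=\mu^{\otimes2}\{\kappa>r\}>0$. For $t\in(0,1)$, take $g$ from statement 4 of Theorem 3.1 and put $\nu=g\mu/t$. Then $\mu\ge t\nu$ and $\nu^{\otimes2}\{\kappa>rt^{-\gamma}\}=q$. Hence
$$\mu^{\otimes2}\{\kappa>rt^{-\gamma}\}\ge qt^2,$$
which is statement 1.

Under the hypothesis of statement 2, the inequality $\kappa(x,y)>rt^{-\gamma}$ forces $d(x)$ or $d(y)$ to exceed $k=(r/B)^{1/2}t^{-\gamma/2}$. So $\nu\{d>k\}\ge q/2$, and $\mu\{d>k\}\ge qt/2$. This is statement 2. ∎

### A.3 Bounded average degree

In this part $\gamma=1$. The *surplus* of a graph is its number of links minus its number of nodes. A graph of surplus at least $k\ge1$ has a subgraph of surplus exactly $k$ and minimum degree at least two: take a minimal subgraph of surplus at least $k$. "With high probability" means with probability tending to one as $T\to\infty$.

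**Lemma A.5.** *Suppose that $X(T)$ converges locally in probability to a random rooted tree $\mathcal B$, whose root degree $D$ has finite mean. Suppose also that $X(T)$ has $T+o_{\mathbb P}(T)$ nodes and $T\,\mathbb ED/2+o_{\mathbb P}(T)$ links.*

*(a) If $\mathcal B$ is almost surely finite, then $X$ is nearly projective.*

*(b) $X$ is not nearly projective if $\sigma:=\mathbb E[(D/2-1)\mathbf 1\{|\mathcal B|=\infty\}]$ is positive and the following holds:*

*$(\ast)$ For every $\eta>0$ there is $\epsilon\in(0,1)$ such that, with high probability, no subgraph of $X(T)$ on at most $2\epsilon T$ nodes has surplus at least $2\eta\epsilon T$.*

*Proof.* For a finite unlabeled tree $F$, the number of components isomorphic to $F$ is $a_FT+o_{\mathbb P}(T)$, where $a_F=\mathbb P\{\mathcal B\cong F\}/|F|$. Given $\mathcal B\cong F$, the root is uniform in $F$.

(a) Let $G(T)$ consist of $\lfloor a_FT\rfloor$ copies of each $F$. This is a growing graph. We have $\sum_Fa_F|F|=1$ and $\sum_Fa_F(|F|-1)=\mathbb ED/2$. So, in both $G(T)$ and $X(T)$, finitely many shapes $F$ account for all but an arbitrarily small multiple of $T$ nodes and links. Hence $o_{\mathbb P}(T)$ edits suffice.

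(b) Deleting the tree components of $X(T)$ leaves a subgraph with surplus
$$T\Big(\tfrac12\mathbb ED-1+\sum_Fa_F\Big)+o_{\mathbb P}(T)=\sigma T+o_{\mathbb P}(T).$$
Take $\eta=\sigma/3$, and take $\epsilon$ from $(\ast)$. Suppose that $G$ witnesses near projectivity. Then $G(\epsilon T)$ has a subgraph on at most $\epsilon T+o_{\mathbb P}(T)$ nodes, with surplus at least $3\eta\epsilon T-o_{\mathbb P}(T)$. This is also a subgraph of $G(T)$, so $X(T)$ has a subgraph satisfying the same bounds. This contradicts $(\ast)$.

We used only that $G(\epsilon T)$ is a subgraph of $G(T)$, not that it is induced. ∎

**Lemma A.6.** *If $Q$ is compact on $L^2(\mu)$, then $X_\kappa$ satisfies $(\ast)$.*

*Proof.* Put $\psi(u)=\sup\{\|\mathbf 1_BQ\|:\mu(B)\le u\}$. The image of the unit ball under $Q$ is relatively compact, and hence uniformly square integrable. So $\psi(u)\to0$ as $u\to0$. Given $\eta$, define $R$ by $\eta\log R=\|Q\|+3$. Choose $\epsilon\in(0,1)$ with $R^2\psi(R^2\epsilon)\le1$.

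*Reduction to finitely many types.* Take a finite partition of $\Omega$ into cells $a$ of masses $\mu_a>0$, such that the cell averages $\kappa_{ab}$ approximate $\kappa$ within $\eta\epsilon$ in $L^1$. Let $X'$ have the same nodes as $X_\kappa(T)$, with link probabilities $\kappa_{ab}/T$. Couple the two graphs using common uniform variables.

By the law of large numbers for U-statistics and Chebyshev's inequality, with high probability at most $\eta\epsilon T$ links of $X_\kappa(T)$ are missing from $X'$. Also with high probability, each cell $a$ contains at most $n_a=2T\mu_a$ nodes. It therefore suffices to show that, given types with this last property, $X'$ is unlikely to have a subgraph with $v\le2\epsilon T$ nodes, surplus $k=\lceil\eta\epsilon T\rceil$ and minimum degree at least two.

*Counting.* Consider such subgraphs with $v_a$ nodes and total degree $h_a\ge2v_a$ in cell $a$. Omit the cells with $v_a=0$. There are at most $\prod_a(en_a/v_a)^{v_a}$ choices of nodes. For each choice, the expected number of subgraphs is at most the coefficient of $\prod_ay_a^{h_a}$ in
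$$\exp\Big(\frac1{2T}\sum_{a,b}\kappa_{ab}\,v_av_b\,y_ay_b\Big).$$
This coefficient is at most the value of the series at any positive $y$, divided by $\prod_ay_a^{h_a}$.

Let $B$ be the union of the cells with $v_a>n_a/R^2$, so that $\mu(B)\le R^2v/(2T)\le R^2\epsilon$. Put $r_a=R$ on $B$ and $r_a=1$ elsewhere, and choose $y_a=r_a\sqrt{n_a/v_a}$. Let $f$ equal $\sqrt{v_a/\mu_a}$ on cell $a$, so that $\|f\|_2^2=v$. The exponent above becomes
$$\langle rf,Q(rf)\rangle\le v\big(\|Q\|+(R^2-1)\psi(R^2\epsilon)\big)\le v(\|Q\|+1),$$
where we expanded $rf=f+(R-1)\mathbf 1_Bf$ and used that $Q$ is self-adjoint.

The remaining factors are
$$e^v\prod_a(v_a/n_a)^{h_a/2-v_a}\,r_a^{-h_a}\le e^v\prod_aR^{-(h_a-2v_a)}=e^vR^{-2k}.$$
Here we used $v_a\le n_a$ on $B$, and $v_a\le n_a/R^2$ off $B$. The expected number of subgraphs is therefore at most
$$\exp\{2\epsilon T(\|Q\|+2-\eta\log R)\}=e^{-2\epsilon T}.$$
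There are only polynomially many vectors $(v_a,h_a)_a$, so a union bound completes the proof. ∎

**Proof of Theorem 6.1.** The graph $X_\kappa(T)$ satisfies the standing hypotheses of Lemma A.5, with $\mathcal B$ the multitype Poisson branching process of $\kappa$. Its survival probability $\varrho(x)$ solves $\varrho=1-e^{-Q\varrho}$, and is zero a.e. if and only if $\|Q\|\le1$. For these facts see Bollobás et al. (2007) and, for measurable kernels, Bollobás et al. (2011).

If $\|Q\|\le1$, Lemma A.5(a) applies. If $\|Q\|>1$, then
$$\mathbb E[D\,\mathbf 1\{|\mathcal B|=\infty\}]=\iint\kappa(x,y)\big(1-(1-\varrho(x))(1-\varrho(y))\big)\,\mu(dx)\mu(dy),$$
and so
$$\sigma=\int\Big[\Big(1-\frac\varrho2\Big)\log\frac1{1-\varrho}-\varrho\Big]\,d\mu.$$
The integrand equals $\sum_{j\ge3}\big(\frac1j-\frac1{2(j-1)}\big)\varrho^j$, which is positive where $\varrho>0$. Hence $\sigma>0$, and Lemmas A.5(b) and A.6 apply. ∎

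**Proof of Theorem 6.2.** Write $\bar p$ for the mean of $p$, and put $\|x\|=\sum_k(1+k)|x_k|$. An *edit* adds or deletes a link or an isolated node. Two random graphs are *within $\Delta$ edits* if some coupling makes the expected number of edits between their isomorphism classes at most $\Delta$.

*Reduction to the configuration model.* The configuration model matches half-edges uniformly at random. Removing two half-edges and pairing their partners leaves a uniform matching. Consequently, two configuration models whose vectors of degree counts differ by $x$ are within $O(\|x\|)$ edits.

For our degree sequences, the configuration model is simple with probability $e^{-o(T)}$ (Bollobás & Riordan, 2015, Lemma 21). Conditioned on this event, it is $X(T)$. Every function that changes by at most one per edit has sub-Gaussian fluctuations on the scale $\sqrt T$ under the uniform matching (Wormald, 1999, Theorem 2.19). The conditioning therefore changes its mean by $o(T)$, uniformly over such functions. By Kantorovich duality, $X(T)$ is within $o(T)$ edits of the configuration model.

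Erasing loops and merging multiple links does not increase edit distances, and commutes with taking induced subgraphs. So we may replace $X(T)$ by the erased configuration model with any degree counts $Tp+o(T)$, in the norm $\|\cdot\|$. This model satisfies the standing hypotheses of Lemma A.5, with $\mathcal B$ the unimodular Galton–Watson tree of $p$ (van der Hofstad, 2024, Chapter 4).

*Statement 3.* Here $\mathcal B$ is almost surely finite, so Lemma A.5(a) applies.

*Statement 1.* Let $\varphi$ be the generating function of $p$, and let $x_0<1$ be the least root of $\varphi'(x)=\bar px$ in $[0,1]$. By strict convexity of $\varphi'$,
$$\sigma=\tfrac12\bar p(1-x_0^2)-(1-\varphi(x_0))=\int_{x_0}^1(\bar px-\varphi'(x))\,dx>0.$$

It remains to verify $(\ast)$. Since $p$ has a finite second moment, we may choose degrees $d_i$ whose empirical second moments converge to it. Fix $\eta>0$. We will choose $R>1$ and then $\epsilon$. Put $z=R\sqrt\epsilon$ and $k=\lceil2\eta\epsilon T\rceil$. Below, $C$ denotes constants that depend only on $p$ and $\eta$.

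Consider sub-multigraphs with $v\le2\epsilon T$ nodes, $l=v+k$ links and minimum degree at least two. We have $(1+z)^d\le e^{zd}$ always, and $(1+z)^d-1-zd\le z^2d^2$ when $zd\le1$. So the number of choices for their $2l$ half-edges is at most
$$z^{-2l}\exp\Big(z\sum_{i:\,d_i>1/z}d_i\Big)\sum_{j\le v}\frac{(z^2\sum_id_i^2)^j}{j!}.$$
The exponent is at most $z^2\sum_{d_i>1/z}d_i^2$. This is at most $\epsilon T$ for large $T$, if $\epsilon$ is small enough given $R$. The last sum is at most $R^{2v}e^{C\epsilon T}$.

The chosen half-edges have $(2l-1)!!\le l^l$ pairings. For small $\epsilon$, each pairing is present with probability at most $(\bar pT/2)^{-l}$. Since $l\le C\epsilon T$, the expected number of these sub-multigraphs is at most
$$R^{-2l}\Big(\frac{2l}{\bar p\,\epsilon T}\Big)^lR^{2v}e^{C\epsilon T}\le R^{-2k}e^{C\epsilon T}.$$
This is exponentially small when $R$ is large. Summing over $v$ proves $(\ast)$, and Lemma A.5(b) applies.

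*Statement 2.* Define
$$b_k=(k+1)p_{k+1}-(k-2)p_k.$$
The hypothesis says that $b_k\ge0$ for all $k$. Telescoping gives
$$\sum_{k\le j}kb_k=j(j+1)p_{j+1}+\sum_{k\le j}kp_k.$$
The left side is nondecreasing in $j$, and $\liminf_jj^2p_j=0$ because $\bar p<\infty$. Hence $\sum_kkb_k=\bar p$, and in particular $\|b\|<\infty$.

Let $P_u$ act on degree counts by keeping each half-edge independently with probability $e^{-u}$. This is a strongly continuous contraction semigroup for $\|\cdot\|$. Since $(k+1)p_{k+1}-kp_k=b_k-2p_k$, comparing generating functions gives
$$P_up-p=\int_0^uP_w(b-2p)\,dw=u(b-2p)+o(u)\qquad\text{as }u\to0.$$

For $\delta\in(0,1/2)$, let $C_\delta(T)$ be an erased configuration model with degree counts $T(p+\delta b)+o(T)$. It is within $O(\delta T)+o(T)$ edits of $X(T)$. Delete a fixed set of nodes with degree counts $T\delta b+o(T)$. These nodes carry a fraction $\delta/(1+\delta)+o(1)$ of the half-edges.

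Given the pairs that involve deleted nodes, the remaining matching is uniform, so the remaining graph is again a configuration model. By local convergence and uniform integrability of the degrees, its degree counts divided by $T$ converge in mean, in the norm $\|\cdot\|$, to
$$P_{\log(1+\delta)}\,p=(1-2\delta)(p+\delta b)+o(\delta).$$
So there are numbers $\epsilon(\delta)$, tending to zero with $\delta$, with the following property. For all $T\ge T(\delta)$, the graph $C_\delta((1-2\delta)T)$ is within $2\delta\epsilon(\delta)T$ edits of an induced subgraph of $C_\delta(T)$.

We now join these steps together. If a graph $G$ is within $\Delta$ edits of an induced subgraph of $C$, then $G$ can be extended, as an induced subgraph, to a graph within $\Delta$ edits of $C$. To do so, perform the link edits and node additions inside $C$, and omit the node deletions.

Apply this along times $T_{j+1}=T_j/(1-2\delta)$, keeping $G$ constant in between. The distance $\Delta_j$ between $G(T_j)$ and $C_\delta(T_j)$ then satisfies
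$$\Delta_{j+1}\le\Delta_j+\epsilon(\delta)(T_{j+1}-T_j).$$

Finally, use $\delta=2^{-i}$ on the $i$th of a sequence of time intervals, for $i\ge2$. Let each interval start after $T(2^{-i})$, at least twice as late as the previous one, and late enough that the $o(T)$ terms are at most $\delta T$. Changing $\delta$ at time $T$ costs $O(\delta T)$ edits. The accumulated error at time $T$ is therefore $o(T)$. For $T\in[T_j,T_{j+1}]$, the graph $X(T)$ is within $O(\delta T)=o(T)$ edits of $C_\delta(T_j)$. Thus $G(T)$ is within $o(T)$ edits of $X(T)$, which proves statement 2.

*Pure power laws.* The sequence $k(k-1)(k-2)k^{-\tau}$ is nondecreasing when $\tau\le3$, so statement 2 applies. When $\tau>3$, the second moment is finite and $p_1>0$, so statements 1 and 3 decide the remaining cases. ∎
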